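# Nearly Optimal Distributed Network Flow for Symmetric and Quasisymmetric Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton methods for network flow replace the edge costs by a quadratic model and solve a Laplacian system. When the curvature of the costs varies widely, known analyses need polynomially many such steps. We instead precondition the nonlinear problem itself. We give two randomized algorithms for networks with $n$ nodes, hop diameter $D$, messages of $O(\log n)$ bits and polynomially bounded data.

The first takes $\tilde O((D+\sqrt n)/\epsilon^2)$ rounds. It solves undirected minimum cost flow, exceeding the capacities and the budget by a factor of at most $1+\epsilon$. For arbitrary even convex costs, it routes the demands by a flow which, scaled down by $1+\epsilon$, costs at most the optimum.

The second reaches additive error $\epsilon$ in $(D+\sqrt n)\operatorname{polylog}(n/\epsilon)$ rounds when the marginal costs are quasisymmetric with a fixed constant. This covers weighted powers $|x|^p$ for every fixed $p>1$, and convex polynomials of bounded degree.

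In the worst case, the dependence on $n$ and $D$ is optimal up to polylogarithmic factors.

## I. INTRODUCTION

In convex network flow, the nodes of a network must route given demands at minimum total cost while talking only to their neighbors. Dual gradient descent does this slowly. Zargham et al. [2] and Tutunov, Bou Ammar and Jadbabaie [1] therefore approximated the Newton direction, the latter with a distributed version of the Peng–Spielman solver [3]. The guarantees of [1] are polynomial in the condition number of the network Laplacian and in the ratio $\Gamma/\gamma$ between the largest and smallest curvature of the costs. The question behind this work is whether either dependence is necessary.

Some communication is unavoidable. Deciding whether two nodes are connected in a subgraph takes $\tilde\Omega(D+\sqrt n)$ rounds in the worst case [4]. Each problem below contains this task, since the other edges can be made expensive.

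Three kinds of cost are known to come close to this bound, each by a separate method. Linear costs without capacities can be approximated with polylogarithmic overhead [5], [6]. Capacities without costs [7] and quadratic costs [8] have been handled with overhead $n^{o(1)}$.

Beyond these cases, the published bounds that we know have polynomial overhead. Minimum cost flow is solved exactly in $n^{1/2+o(1)}(D+\sqrt n)$ rounds [9]. For costs $|x|^p$ with $p\ne2$, iterative refinement [10] uses polynomially many Laplacian solves. Fast algorithms exist sequentially [11] and, for approximate undirected flows, in parallel [12]. The parallel algorithm, however, works on shortcut edges that are not links of the network.

We reduce the overhead to a polylogarithm in three settings, always with polynomially bounded data:

- undirected minimum cost flow, with slack $1+\epsilon$ in capacities and budget, at a further factor $\epsilon^{-2}$ (Theorem 1);
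- all even convex costs, with slack $1+\epsilon$ in the flow, at the same factor (Theorem 2);
- costs with uniformly quasisymmetric derivatives, to high accuracy (Theorem 3).

None of these bounds involves the spectrum of the network or the ratio $\Gamma/\gamma$, which may be infinite.

In place of an inverse chain we use a *frame*: a family of node functions with small overlap in which every potential has a low-energy expansion. To build it, one must exchange information between the two ends of the paths of a flow. These paths can be long, and many of them can share a link. Our main device is a random substitute for the path decomposition. Each sample is cheap to communicate over, and only its expectation has to respect the capacities.

Several ingredients come from earlier work. Boosting a crude preconditioner follows Sherman [13]. Building each scale with the solver for the previous one follows [6] and the bottom-up construction of [14]. We also adapt Cohen's flow rounding [15], the cut-matching game and its entropy analysis [16], [17], expander trimming [18], cuts that account for lengths [19], and iterative refinement [10].

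Section II gives the background and Section III states the problem. Section IV develops the distributed solver, and Section V applies it to convex costs. Section VI concludes. Longer proofs are in the Appendix.

## II. BACKGROUND

### A. Communication Model

The network $\mathcal G=(V,E)$ is connected, with $n$ nodes and hop diameter $D$. In each synchronous round, every link carries $O(\log n)$ bits in each direction (the CONGEST model). Local computation is free, and both ends of an edge know its cost.

A known number $N\ge n$ bounds the data, and $\tilde O$ hides factors polylogarithmic in $N/\epsilon$. Randomized statements hold with high probability, meaning $1-N^{-c}$ for any desired constant $c$. We describe the algorithms with real numbers and treat rounding in Appendix G. A **sweep** is $\tilde O(D+\sqrt n)$ rounds.

**Lemma 1** ([20], [21] for (1), and [6] for (2)). *For any subgraph of $\mathcal G$, one sweep suffices to compute:*

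1. *a rooted spanning forest, with all subtree sums and component sums of given node values;*
2. *if all degrees are even, an orientation with equal in-degree and out-degree at each node.*

Part (1) also applies simultaneously to a family of subgraphs, provided that they have $\tilde O(n)$ nodes in total and use each link $\tilde O(1)$ times. To see this, give each subgraph private copies of its nodes, attached to the originals. The enlarged network has $\tilde O(n)$ nodes and diameter at most $D+2$, and is simulated with overhead $\tilde O(1)$. In part (2), parallel edges can first be paired into 2-cycles.

### B. Energies & Frames

Orient the edges arbitrarily, let $A$ be the incidence matrix, and write $\nabla u=A^{\mathsf T}u$. A *measure* $\mu$ is a nonnegative vector on $V$, with mass $|\mu|$.

In Lemmas 2–8 there are at most $N$ edges, $\tilde O(1)$ per link. Each has a capacity $c_e\in[1,N]$ and a length $\ell_e\in[1,N]$. The *scale* $a\in[1,N]$ is a power of two, and the integer $\Lambda\ge100$ is a sufficiently large constant multiple of $\log N$.

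For $H\subseteq E$ and a flow value $1\le F\le N^{O(1)}$, define

$$\mathcal E_a^H(f)=\sum_{e\in H}c_e\big(|\nabla_ef|-\ell_e/a\big)_+,$$

$$X_H=\Big\{x\text{ supported on }H:\ |x|\le c,\ \sum_e\ell_e|x_e|\le aF\Big\}.$$

We write $\mathcal E_a=\mathcal E_a^E$ and $\mathcal E=\mathcal E_1$, so that $\mathcal E_a(u/a)=\mathcal E(u)/a$. The *load* of a weighted family of walks on an edge is the total weight crossing it, counted with multiplicity.

**Lemma 2.**

1. *If $\langle f,Ax\rangle\le F$ for all $x\in X_H$, then $\mathcal E^H_a(f)\le F$.*
2. *Suppose a family of walks has lengths at most $ha$ and loads at most $\kappa c_e$. For every $u$, the walks whose ends differ in $u$ by more than $(h+1)a$ have total weight at most $\kappa\mathcal E(u)/a$.*

*Proof.* (1) Put $x_e=c_e\operatorname{sign}\nabla_ef$ on the edges of $H$ with $|\nabla_ef|>\ell_e/a$, and $x_e=0$ elsewhere. With $s=\sum\ell_e|x_e|/a$, we have $\langle f,Ax\rangle=\mathcal E_a^H(f)+s$. If $s>F$, then $Fx/s$ violates the hypothesis. So $x\in X_H$, and the claim follows.

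(2) Along each such walk, the terms $(|\nabla_eu|-\ell_e)_+$ sum to more than $a$. ∎

**Definition 1.** An *$(a,\alpha)$-frame* is a family of functions $\varphi_j:V\to[0,1]$ with connected supports, each node lying in at most $\alpha$ supports, with the following property. Every $f$ with $\|f\|_\infty\le1$ can be written as $f=\sum_j\xi_j\varphi_j$, where

$$|\xi_j|\le\alpha,\qquad \sum_j|\xi_j|\,\mathcal E_a(\varphi_j)\le\alpha\,(\mathcal E_a(f)+1).$$

The indicators of single nodes form a $(1,1)$-frame. Halving the functions of an $(a,\alpha)$-frame gives a $(2a,2\alpha)$-frame, because $\mathcal E_{2a}(\varphi/2)=\mathcal E_a(\varphi)/2$ and $\mathcal E_a\le\mathcal E_{2a}$. Our task is to double $a$ without letting $\alpha$ grow.

## III. NETWORK FLOW OPTIMIZATION

Given demands $b\perp\mathbf 1$, the problem is

$$\mathrm{OPT}=\min\Big\{\sum_e\Phi_e(x_e):\ Ax=b\Big\}.$$

We treat two classes of costs. Each result uses only one of the following assumptions.

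**Assumption 1 (symmetric costs).** Each $\Phi_e:\mathbb R\to[0,\infty]$ is even, convex and lower semicontinuous, with $\Phi_e(0)=0$ and $\Phi_e(1/N)\le N$. Moreover, $\|b\|_1\le N$ and $1/N\le\mathrm{OPT}\le N$.

**Assumption 2 (quasisymmetric marginal costs).** Each $\Phi_e:\mathbb R\to\mathbb R$ is convex and differentiable. For a known $M\ge2$, all $x$ and all $t>0$, the increments

$$\Phi_e'(x+t)-\Phi_e'(x)\quad\text{and}\quad\Phi_e'(x)-\Phi_e'(x-t)\tag{1}$$

are within a factor $M$ of each other. For some $W\le N$, an optimal flow has Euclidean norm at most $W$, and $|\Phi'_e|\le N$ on $[-W-1,W+1]$.

The curvature bounds $\gamma\le\Phi_e''\le\Gamma$ of [1] give condition (1) with $M=\Gamma/\gamma$, but the condition is much weaker. It holds for $|x|^p$, $p>1$, with $M$ depending only on $p$, since $|x|^{p-2}$ is a doubling weight. It holds for convex polynomials with $M$ depending only on the degree, by equivalence of norms on polynomials. It is preserved by shifts, positive multiples and sums.

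## IV. THE DISTRIBUTED SOLVER

Both classes reduce to costs that are linear up to a capacity. This section proves the following result for that case.

**Theorem 1.** *Let $c_e,\ell_e,B\in[1/N,N]$, $b\perp\mathbf 1$, $\|b\|_1\le N$ and $\epsilon\in(0,1]$. Allow $\tilde O(1/\epsilon)$ parallel edges per link. In $\tilde O((D+\sqrt n)/\epsilon^2)$ rounds, with high probability, the network computes one of the following:*

1. *a flow with $Ax=b$, $|x|\le(1+\epsilon)c$ and $\sum\ell_e|x_e|\le(1+\epsilon)B$;*
2. *a potential $f$ with $\langle f,b\rangle>\langle f,Ax\rangle$ for every $x$ with $|x|\le c$ and $\sum\ell_e|x_e|\le B$.*

In Lemmas 3, 4, 6 and 7, an $(a,\alpha)$-frame with polylogarithmic $\alpha$ is given. A *fixed polylogarithm* is a polynomial in $\log N$ that does not depend on this $\alpha$.

### A. From a "Crude" Frame to Accurate Flows

Let each of $Z_1,Z_2\subseteq\mathbb R^V$ be $\{0\}$, the ball $\{\|z\|_1\le F\}$, or a nonempty set of the form $\pm\{p:0\le p\le\mu,\ |p|=F\}$.

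**Lemma 3.** *For polynomially bounded $b$ and $\delta\in[1/N^{O(1)},1]$, in $\tilde O(\delta^{-2})$ sweeps one can find either*

1. *$(x,z_1,z_2)\in X_H\times Z_1\times Z_2$ and $x'\in\delta X_E$ with $\|b-A(x+x')-z_1-z_2\|_1\le\delta F$; or*
2. *$f$ with $\langle f,b-Ax-z_1-z_2\rangle>0$ on all of $X_H\times Z_1\times Z_2$.*

*The bound holds for any number of parallel edges per link.*

*Proof.* See Appendix A. ∎

We call $x'$ the *leak*. It is small, but it may leave $H$.

**Lemma 4 (cut or route).** *Given measures $\mu^+,\mu^-$, in $\tilde O(\delta^{-2})$ sweeps one can find either*

1. *measures $p^\pm\le\mu^\pm$ of mass $F$ and flows $x\in X_H$, $x'\in\delta X_E$ with $\|A(x+x')-p^++p^-\|_1\le\delta F$; or*
2. *$g:V\to[0,1]$ such that $\mathcal E_a^H(g)$, $\mu^+\{g<1\}$ and $\mu^-\{g>0\}$ are all at most $F$.*

*Proof.* See Appendix B. ∎

### B. Matching Along a Flow

We now pair the sources of a flow with its sinks. Edges may be doubled here, so that a flow and its leak occupy separate copies.

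> **Algorithm 1: RandomPaths$(x)$**
>
> Round $x$ toward zero to multiples of a power of two $g_0=\Theta(1/N)$, with $g_0\le1/(400N)$. For $g=g_0,2g_0,\dots,2^{\Lambda-1}g_0$:
>
> 1. Let $O$ be the set of edges with $x_e/g$ odd. Call a node *odd* if its degree in $O$ is odd.
> 2. In a rooted spanning forest of $O$, let $J$ consist of the edges with an odd number of odd nodes below them.
> 3. Pair the edges of $J$ at each node. This splits $J$ into paths, and each odd node ends exactly one path.
> 4. Orient each path, and give $O\setminus J$ an Eulerian orientation. With probability $1/2$, reverse all these orientations.
> 5. Subtract $g$ units of flow along every oriented edge. Record each path as an *arc* of value $g$.

In one run, an arc may carry far more than the capacity of its edges. Its expected contribution is nevertheless small, and each edge lies on at most $\Lambda$ arcs.

**Lemma 5.** *Let $|x|\le c$, and let $p^\pm$ be measures of mass $F$ with $\|Ax-p^++p^-\|_1\le F/100$. Let penalties $\rho_e\ge0$ satisfy $\sum\rho_e|x_e|\le F/\Lambda^4$. There is a random nonnegative matrix $\pi$, with row sums at most $p^+$ and column sums at most $p^-$, such that:*

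1. *drawing $\pi$, and multiplying a vector by $\pi$ or $\pi^{\mathsf T}$, takes $\tilde O(1)$ sweeps;*
2. *the entries of $\mathbb E\pi$ sum to at least $0.9F$;*
3. *there is a family of walks with weight $\mathbb E\pi(v,v')$ from $v$ to $v'$, with loads at most $\Lambda|x_e|$, in which every walk has total penalty at most $1$.*

*Proof.* See Appendix C. ∎

### C. Rebuilding the Frame

**Definition 2.** A *level* consists of a function $\theta:V\to[0,2]$, a label $C(v)$ for each node, and numbers $w_e\ge0$, such that for every label $C$,

$$|\nabla_e(\theta\mathbf 1_C)|\le4\ell_e/a+w_e.\tag{2}$$

For the analysis only, it also assigns to each label $C$ and potential $u$ an *anchor* $u_C$ with $|u_C|\le\|u\|_\infty$. A measure $\tau$ is *$(\kappa,h)$-tied* to the level if, for every $u$,

$$\tau\{v:\ |u(v)-u_{C(v)}|>ha\}\le\kappa\,\mathcal E(u)/a.$$

**Lemma 6.** *Let $10^4\Lambda\le|\mu|\le N^{O(1)}$. In $\tilde O(1)$ sweeps one can compute a level and a set $S\subseteq\{\theta=2\}$ such that*

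$$\sum_ec_ew_e\le|\mu|/2000,\qquad\mu(S)\ge0.95|\mu|,$$

*and $\mu|_S$ is $(\kappa_0,h_0)$-tied to the level. Here $\kappa_0,h_0$ are fixed polylogarithms.*

*Proof.* See Appendix D. ∎

We stack such levels, and must also tie their boundaries to them. Boundaries are tracked by *charges*. Whenever the number $w_e^k$ of level $k$ grows by $\Delta$, including when the level is created, a charge of mass $c_e\Delta$ appears at each end of $e$. This charge is *owned* by level $k$.

A charge is either *active*, *parked* at one level, or *discarded*. For each level $j\ge1$, it may in addition be *pending* at $j$ or *attached* to $j$. These states follow three rules.

- To *activate* a charge at $v$ is to make it active, and pending at every level $j\ge1$ with $\theta_j(v)>0$ to which it is not attached.
- New charges are activated at once.
- A charge stops being pending at $j$ when it is attached to $j$, when it is discarded, or when $\theta_j(v)$ becomes zero.

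Put $R=16\Lambda^3$.

> **Algorithm 2: Hierarchy$(a)$**
>
> 1. Create level $0$, with $\theta_0=1$ and $w^0=1$. Each node $v$ has its own label, with anchor $u(v)$.
> 2. While the measure $\mu$ of active charges has mass at least $10^4\Lambda$:
>    - Add a level $k$ by Lemma 6. Park at $k$, and attach to $k$, the charges forming $\mu|_S$. Activate the rest of $\mu$ again.
>    - While the pending mass, summed over levels, is at least $400\Lambda^2$, repair the level with the most pending mass.
>    - Discard all pending charges.
> 3. Discard all active charges.

> **Algorithm 3: Repair$(j)$**
>
> 1. Let $P$ be the mass pending at $j$. Set $\theta_j\leftarrow(\theta_j-1/R)_+$. Let $\nu$ be the measure still pending at $j$. If $|\nu|\le P/2$, stop.
> 2. Let $H$ consist of the edges whose ends have the same level-$j$ label and positive $\theta_j$. Apply Lemma 4 with $\mu^+=\nu/(100\Lambda)$, with $\mu^-$ the measure parked at $j$, and with $F=|\nu|/(200\Lambda)$.
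> 3. If it returns $g$, set $\theta_j\leftarrow\min\{\theta_j,2-2g\}$. Add $2(|\nabla_eg|-\ell_e/a)_+$ to $w^j_e$ for $e\in H$. Activate the charges parked at $j$ on $\{g>0\}$.
> 4. If it returns a flow, draw $\Lambda$ matrices by Lemma 5. Attach to $j$ the charges of $\nu$ at every $v$ whose average row sum is at least $\mu^+(v)/5$.

The accuracy $\delta$ and the penalties used in a repair are specified in Appendix E.

**Analysis of Algorithm 2.** The next lemma describes the resulting hierarchy.

**Lemma 7.** *Algorithm 2 adds at most $\Lambda$ levels and takes $\tilde O(1)$ sweeps. For fixed polylogarithms $\kappa,h\ge1$:*

1. *the discarded charges have mass at most $\kappa$;*
2. *every other charge, at node $v$ and owned by level $i$, is parked at a level $k>i$ with $\theta_k(v)\ge1$, and is attached to every level $1\le j\le k$ with $\theta_j(v)>0$;*
3. *the charges attached to a level are $(\kappa,h)$-tied to it.*

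*Proof.* See Appendix E. ∎

**Lemma 8.** *From hierarchies for the scales $2,4,\dots,a$, one can compute an $(a,\alpha_*)$-frame in $\tilde O(1)$ sweeps, where $\alpha_*$ is a fixed polylogarithm.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 1.* Rescale the lengths and the budget so that $\ell_e\ge1$. Choose a polynomially bounded power of two $a\ge\max\{n\max_e\ell_e,\ B/\min_ec_e\}$. Multiply $c$, $b$ and $B$ by $a/B$. Now $B=a$ and $c_e\ge1$. Enlarge $N$ polynomially to cover these data.

Start from the $(1,1)$-frame. An $(s,\alpha_*)$-frame gives a $(2s,2\alpha_*)$-frame. With it, Lemma 7 builds the hierarchy for scale $2s$, and Lemma 8 returns a $(2s,\alpha_*)$-frame. After $O(\log N)$ doublings we reach scale $a$. Simulating the parallel edges slows this construction by a factor $\tilde O(1/\epsilon)$.

Apply Lemma 3 with $H=E$, $F=1$, $Z_1=Z_2=\{0\}$ and $\delta=\epsilon/2$. Its second outcome is the required certificate. In the first outcome, route the remaining demand on a spanning tree. This adds at most $\delta\le\delta c_e$ to each edge, and at most $\delta n\max_e\ell_e\le\delta B$ to the cost. ∎

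## V. FAST & ACCURATE METHODS FOR CONVEX COSTS

Consider an even, convex, piecewise linear cost that vanishes at zero. It can be represented by parallel edges, one for each linear piece on $[0,\infty)$. The width of the piece is the capacity and its slope is the length. The cheapest way to split a flow among these edges has exactly the given cost.

**Theorem 2.** *Under Assumption 1, for $\epsilon\in(0,1)$, the network computes with high probability, in $\tilde O((D+\sqrt n)/\epsilon^2)$ rounds, a flow with*

$$Ax=b,\qquad\sum_e\Phi_e\big(x_e/(1+\epsilon)\big)\le\mathrm{OPT}.$$

*Proof.* By cancelling cycles, some optimal flow has $|x_e|\le N$. Let $t_0=\epsilon/(2N^5)$ and $t_i=(1+\epsilon)^it_0$. Interpolate $\Phi_e$ linearly at $0$ and at those $\pm t_i$ with $t_i\le N$ and $\Phi_e(t_i)\le N$. Set the result to $\infty$ beyond the last point, add $t_0|x|$, and call it $\tilde\Phi_e$. It has $\tilde O(1/\epsilon)$ pieces, whose widths and slopes lie in a polynomial range.

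Convexity gives $\Phi_e\le\tilde\Phi_e$ and $\Phi_e(t_0)\le t_0N^2$. If $|x|\ge t_0$, a grid point lies between $|x|/(1+\epsilon)$ and $|x|$. Hence, whenever $|x|\le N$ and $\Phi_e(x)\le N$,

$$\tilde\Phi_e\big(x/(1+\epsilon)\big)\le\Phi_e(x)+2t_0N^2.$$

There are at most $N^2$ links, so $b/(1+\epsilon)$ can be routed at $\tilde\Phi$-cost at most $(1+\epsilon)\mathrm{OPT}$.

Use Theorem 1 in a binary search over budgets $(1+\epsilon)^i/N$. This yields a flow $y$ for that demand with $|y|\le(1+\epsilon)c$ and linear cost at most $(1+\epsilon)^3\mathrm{OPT}$. Then $y/(1+\epsilon)^3$ respects the capacities and costs at most $\mathrm{OPT}$. Return $x=(1+\epsilon)y$, summed over parallel edges, and rescale $\epsilon$. ∎

For high accuracy we descend in the dual, as in [1]. At each step we replace the quadratic model of the costs by an even piecewise linear one.

**Theorem 3.** *Under Assumption 2, for $\epsilon\in(0,1)$, the network computes with high probability a flow with $Ax=b$ and $\sum_e\Phi_e(x_e)\le\mathrm{OPT}+\epsilon$. The number of rounds is*

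$$M^3\,(D+\sqrt n)\operatorname{polylog}(NM/\epsilon).$$

*Proof.* Add $\eta x^2/2$ to every cost, with $\eta=\epsilon/N^2$. This preserves condition (1). The new minimizer $\hat x$ has $\|\hat x\|_2\le W$ and original cost at most $\mathrm{OPT}+\epsilon/2$. Until the last paragraph, $\Phi_e$ denotes the new cost.

**The dual.** Let $q(\lambda)=\sum_e\Phi_e^*(\nabla_e\lambda)-\langle b,\lambda\rangle$, where $*$ denotes the convex conjugate. At an iterate $\lambda$, put $x_e=(\Phi_e')^{-1}(\nabla_e\lambda)$, $r=b-Ax$, and

$$\Psi_e(y)=\Phi_e(x_e+y)-\Phi_e(x_e)-\Phi_e'(x_e)y.$$

Conjugation and duality give

$$q(\lambda+d)-q(\lambda)=\sum_e\Psi_e^*(\nabla_ed)-\langle r,d\rangle,\tag{3}$$

$$\mathrm{gap}:=q(\lambda)-\min q=\min_{Ay=r}\sum_e\Psi_e(y_e)\ge\frac\eta2\|x-\hat x\|_2^2.\tag{4}$$

Start at $\lambda=0$. There $|x_e|\le N/\eta$, so the gap is at most $\sum_e\Phi'_e(\hat x_e)(\hat x_e-x_e)\le B_0$ for some $B_0=(N/\epsilon)^{O(1)}$. The gap will only decrease, so (4) keeps $x$ polynomially bounded.

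**The model.** Let $s_e(t)$ be the smaller of the two increments (1) at $x_e$. Then

$$s_e(t)\ge\eta t,\qquad s_e(2t)\le(1+M)s_e(t),\qquad\int_0^{|y|}s_e\le\Psi_e(y)\le M\int_0^{|y|}s_e.$$

The same doubling bound shows that $|\Phi_e'|\le(N/\epsilon)^{O(\log M)}$ on polynomially bounded intervals.

Fix $B_1=(\epsilon/(NM))^{C}$ for a large constant $C$. Choose $t_0\le1$, using the bound on $|\Phi'_e|$, so that $\sum_et_0s_e(t_0)\le B_1/2$. Let $t_i=2^it_0$, and let $I$ be the first index with $\eta t_I^2>B_0$.

The model $\tilde\Phi_e$ has slope $s_e(t_0)$ on $[0,t_0]$, and slope $s_e(t_i)$ on $[t_i,2t_i]$ for $0\le i\le I$. The logarithms of all its data are polylogarithmic in $NM/\epsilon$. Starting from $B=B_0$, we repeatedly apply Theorem 1 to the current model, with demand $r$, budget $B$ and accuracy $1$.

**If a flow $y$ is returned,** then $\sum_e\tilde\Phi_e(y_e/2)\le B$. The slope of $\tilde\Phi_e$ at $t$ is at least $s_e(t/2)\ge s_e(2t)/(1+M)^2$. By (4), the gap is at most $2M(1+M)^2B$. We halve $B$.

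**If a potential $f$ is returned,** let $t\ge0$ be the least number for which the pieces with $|\nabla f|>t\ell$ satisfy $\sum c\ell\le B$. The fractional knapsack formula turns the certificate into

$$\langle f,r\rangle>tB+\sum c\,(|\nabla f|-t\ell)_+.$$

The last piece of every edge has $c\ell>B$, so $|\nabla_ef|\le t\,s_e(t_I)$. Since $f$ is not constant, $t>0$. The direction $d=f/t$ therefore satisfies $\langle r,d\rangle-\mathcal E(d)>B$.

Extend $\tilde\Phi_e$ linearly to infinity. This does not change its conjugate on $[-s_e(t_I),s_e(t_I)]$, and the extension is at most $\Psi_e+t_0s_e(t_0)$. Thus $\sum_e\Psi_e^*(\nabla_ed)\le\mathcal E(d)+B_1/2$. By (3), the update $\lambda\leftarrow\lambda+d$ lowers the gap by at least $B/2$.

**Termination.** The gap is always $O(M^3B)$, so each value of $B$ is used $O(M^3)$ times. Stop when $B<B_1$, and correct $x$ by routing $r=A(\hat x-x)$ on a spanning tree. For $C$ large enough, (4) puts the result within $\ell_1$-distance $\epsilon/(2N)$ of $\hat x$. Its original cost is then at most $\mathrm{OPT}+\epsilon$. ∎

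## VI. CONCLUSIONS

For polynomially bounded data, we showed that $\tilde O(D+\sqrt n)$ rounds suffice for all even convex costs at any fixed slack $1+\epsilon$. The same bound gives inverse polynomial accuracy when the marginal costs are quasisymmetric with a fixed constant. For these costs, neither the spectrum of the network nor the range of the curvature governs the communication needed.

The results are asymptotic. The powers of the logarithm are large, and we report no experiments. One-way capacities and exact minimum cost flow are not covered. These problems, and a deterministic construction of frames, are natural next questions.

## APPENDIX

### A. Proof of Lemma 3

Let $J$ be the number of frame functions. Put $\omega_j=\mathcal E_a(\varphi_j)+1/J$ and $f_\xi=\sum_j\xi_j\varphi_j$, and define

$$\mathcal Y=\Big\{\xi:\ |\xi_j|\le1,\ \sum_j\omega_j|\xi_j|\le F\Big\},\qquad\mathcal K=\{Ax+z:\ x\in X_E,\ \|z\|_1\le F\}.$$

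**The frame tests membership in $\mathcal K$.** We claim that

$$\max_{\xi\in\mathcal Y}\langle f_\xi,r\rangle\le\frac{\delta F}{3\alpha}\quad\Longrightarrow\quad r\in\delta\mathcal K.\tag{5}$$

Let $f$ satisfy $\max_{\mathcal K}\langle f,\cdot\rangle=F$. Then $\|f\|_\infty\le1$, and $\mathcal E_a(f)\le F$ by Lemma 2. Since $F\ge1$, Definition 1 gives $f=3\alpha f_\xi$ for some $\xi\in\mathcal Y$. Hence $\langle f,r\rangle\le\delta F$, and (5) follows by separation.

**A game.** For $y=(x,z_1,z_2)$, write $Ty=Ax+z_1+z_2$. Consider

$$\min_{y\in X_H\times Z_1\times Z_2}\ \max_{\xi\in\mathcal Y}\ \langle f_\xi,b-Ty\rangle/F.$$

Use the weighted $\ell_1$ norms

$$\|y\|=\frac1F\Big(\sum_e\frac{\ell_e|x_e|}a+\|z_1\|_1+\|z_2\|_1\Big),\qquad\|\xi\|=\frac1F\sum_j\omega_j|\xi_j|,$$

and their sum on pairs. The domain lies in the ball of radius $4$.

If $y$ and $\xi$ are differences of feasible points, then $|x_e|\le2c_e$ and $|\xi_j|\le2$. Bound $|\nabla_e\varphi_j|$ by $\ell_e/a$ plus its excess over $\ell_e/a$. Use $|\xi_j|\le2$ on the first part and on the node terms, and $|x_e|\le2c_e$ on the excess. Each edge meets at most $2\alpha$ supports, so

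$$|\langle f_\xi,Ty\rangle|/F\le4\alpha(\|y\|+\|\xi\|).\tag{6}$$

Run mirror-prox [22] with step $\eta$. In the $d$ normalized coordinates $\zeta_i$, use a multiple of $\sum_i|\zeta_i|^{1+1/\ln d}$ as the regularizer. It can be made 1-strongly convex on the domain with range $O(\log d)$.

Let $\mathsf G$ be the operator of the game, $\zeta$ an iterate, $\zeta'$ its extrapolation and $\zeta''$ the next iterate. The standard analysis bounds $\eta$ times the total regret by the range of the regularizer plus the sum over steps of

$$\eta\langle\mathsf G(\zeta')-\mathsf G(\zeta),\zeta'-\zeta''\rangle-\tfrac12\|\zeta'-\zeta\|^2-\tfrac12\|\zeta'-\zeta''\|^2.$$

By (6), the inner product is at most $4\alpha(\|\zeta'-\zeta\|+\|\zeta'-\zeta''\|)$. Each term is therefore at most $16\alpha^2\eta^2$.

After $k$ steps, the averages $(\bar y,\bar\xi)$ have duality gap $O(\log d/(\eta k)+\alpha^2\eta)$. This is at most $\delta/(6\alpha)$ for some $k=\tilde O(\alpha^4/\delta^2)$. If $r=b-T\bar y$ passes the test in (5), then $r\in\delta\mathcal K$. Otherwise $f_{\bar\xi}$ is the certificate in outcome (2), with margin $\delta F/(6\alpha)$.

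**Implementation.** The nodes of a support hold its coefficient, and the ends of an edge hold its flow. Evaluating $\mathsf G$ needs sums over supports (Lemma 1) and one exchange of potentials per link. The proximal steps and the test in (5) are separable apart from one constraint per block. They are solved by bisection on a multiplier, using global sums.

**Routing the residual.** Run the above with $\delta/3$, and suppose it gives $r\in(\delta/3)\mathcal K$. Run it again on $3r/\delta$, with the sets defining $\mathcal K$ and accuracy $1/2$. A certificate is impossible, so we route all of $r$ except a residual in $(\delta/6)\mathcal K$.

Repeat $O(\log N)$ times, until the residual has $\ell_1$ norm at most $\delta F/3$. The flows sum to some $x'\in(2\delta/3)X_E$, and the node terms have total norm at most $2\delta F/3$. ∎

### B. Proof of Lemma 4

If $|\mu^+|<F$, take $g=0$. If $|\mu^-|<F$, take $g=1$. Otherwise apply Lemma 3 with $b=0$, $z_1=-p^+$ and $z_2=p^-$. Its first outcome is outcome (1).

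In its second outcome, $\langle f,Ax\rangle<\langle f,p^+-p^-\rangle$ for all admissible $x,p^\pm$. By binary search, find

$$t_1=\min\{t:\mu^+\{f\le t\}\ge F\},\qquad t_0=\max\{t:\mu^-\{f\ge t\}\ge F\}.$$

Choosing $p^\pm$ on these two sets shows that $\langle f,Ax\rangle<(t_1-t_0)F$ for all $x\in X_H$. In particular, $t_1>t_0$.

Let $g$ be $(f-t_0)/(t_1-t_0)$, truncated to $[0,1]$. Truncation does not increase energy, so Lemma 2 gives $\mathcal E_a^H(g)\le F$. The other two bounds follow from the choice of $t_0,t_1$. ∎

### C. Proof of Lemma 5

Run Algorithm 1, and let $d=Ax$ after the initial rounding. Then $d=p^+-p^-+z$ with $\|z\|_1\le F/50$. Stage $g$ turns multiples of $g$ into multiples of $2g$.

A coordinate of $x$ or of $Ax$ changes only when it is an odd multiple of $g$. It then moves by $\pm g$ with equal probabilities, so its absolute value is a martingale. Writing $g_Q$ for the value of arc $Q$ and summing over stages, we get

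$$\mathbb E\sum_{Q\ni e}g_Q\le\Lambda|x_e|,\qquad\mathbb E\sum_Qg_Q\le\frac\Lambda2\|d\|_1\le1.01\Lambda F.\tag{7}$$

The final flow is nonzero with probability at most $\|x\|_1/(2^\Lambda g_0)\le1/100$. In that event, set $\pi=0$.

Otherwise the arcs route $d$. With $\mathrm{in}_v$ and $\mathrm{out}_v$ the total arc values entering and leaving $v$,

$$T_v:=p^+_v+(z_v)_++\mathrm{in}_v=p^-_v+(-z_v)_++\mathrm{out}_v.$$

Start a Markov chain with the measure $p^+$. At $v$, it succeeds with probability $p_v^-/T_v$, takes an outgoing arc $Q$ with probability $g_Q/T_v$, and otherwise dies. By induction on time, the total mass of visits to $v$ is at most $T_v$. Hence at most $g_Q$ traverses $Q$, at most $p^-_v$ succeeds at $v$, and at most $F/50$ dies.

Let $\pi(v,v')$ be the mass that starts at $v$ and succeeds at $v'$ after at most $\Lambda^2$ arcs, each of penalty at most $\Lambda^{-2}$. The marginal bounds are immediate, and (7) gives property (3).

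The limit on the number of arcs loses mass at most $\sum_Qg_Q/\Lambda^2$. The limit on penalties loses at most $\Lambda^2\sum_Qg_Q\rho(Q)$. By (7), these losses have expectations at most $1.01F/\Lambda$ and $F/\Lambda$. Adding all four losses proves property (2).

The arcs of one stage are edge-disjoint paths in a forest. So all arcs together have $O(\Lambda n)$ nodes and use each link $\tilde O(1)$ times. One sweep passes a number along every arc. Multiplication by $\pi$ or $\pi^{\mathsf T}$ consists of $\Lambda^2$ backward or forward steps of the chain, which proves property (1). ∎

### D. Proof of Lemma 6

Put $F=|\mu|/(10^4\Lambda)$. We maintain a list of flows, initially empty. Each flow comes with a random matrix from Lemma 5.

**A potential.** Draw these matrices independently. For $v$ in the support of $\mu$, start with the point mass $P_v$ at $v$. For each matrix $\pi$ in turn, update all nodes simultaneously by

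$$P_v\leftarrow P_v+\sum_{v'}\frac{\pi(v,v')+\pi(v',v)}{2\mu(v)}\,(P_{v'}-P_v).\tag{8}$$

The sources and sinks of each flow will be disjoint and dominated by $\mu$, so $P_v$ remains a probability distribution. Define

$$d(v,v')=\mathbb E\|P_v-P_{v'}\|_1,\qquad\mathcal H=\mathbb E\sum_v\mu(v)\,\mathrm{KL}\big(P_v\,\big\|\,\mu/|\mu|\big).$$

Both depend only on the list of flows. Initially $\mathcal H\le|\mu|\ln n$, and always $\mathcal H\ge0$.

Update (8) mixes $P_v$ with the midpoints $(P_v+P_{v'})/2$. By convexity and Pinsker's inequality, it lowers the sum in $\mathcal H$ by at least $\frac14\sum\pi(v,v')\|P_v-P_{v'}\|_1^2$. A new matrix is independent of the earlier ones. By Jensen's inequality, appending a flow therefore lowers $\mathcal H$ by at least

$$\frac14\sum_{v,v'}\mathbb E\pi(v,v')\,d(v,v')^2.\tag{9}$$

**Sketching $d$.** We use Cauchy projections and Fourier features [23], [24]. Draw fresh matrices and a vector $\zeta$ of independent standard Cauchy variables. The numbers $\langle\zeta,P_v\rangle$ obey (8), so Lemma 5 lets the nodes compute them. Moreover,

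$$\mathbb E\big|e^{\mathrm i\langle\zeta,P_v\rangle}-e^{\mathrm i\langle\zeta,P_{v'}\rangle}\big|^2=2\,\mathbb E\big(1-e^{-\|P_v-P_{v'}\|_1}\big)\in[0.8\,d(v,v'),\,2\,d(v,v')].$$

Let $\beta=1/(100\Lambda)$ and $\beta'=\beta^2/\Lambda^2$. Concatenate and normalize $O(\Lambda/\beta'^2)$ independent repetitions. By Hoeffding's inequality, this gives real unit vectors $Y_v$ such that, for all pairs,

$$0.8\,d(v,v')-\beta'\le\|Y_v-Y_{v'}\|_2^2\le2\,d(v,v')+\beta'.$$

Broadcast standard Gaussian vectors $G_1,\dots,G_\Lambda$. In coordinate $i$, call $v$ *red* if $\langle G_i,Y_v\rangle\ge\beta$, *blue* if it is at most $-\beta$, and *gray* otherwise. The mass that is gray in some coordinate has expectation at most $0.01|\mu|$. Redraw until it is at most $0.04|\mu|$.

Two facts hold with high probability.

- A red and a blue node in any coordinate have $d\ge\beta'$. Indeed, $|\langle G_i,Y_v-Y_{v'}\rangle|\le\Lambda\|Y_v-Y_{v'}\|_2$ for all $i$ and all pairs.
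- Nodes with $d>1/10$ have opposite signs in some coordinate. Indeed, each $G_i$ separates them with constant probability.

**One round.** For each $i$, apply Lemma 4 to the red and blue parts of $\mu$, with $H=E$ and $\delta=1/100$.

If some call returns a flow, append that one flow together with its leak, using penalties $\rho_e=\ell_e/(2\Lambda^4a)$, and begin a new round. By (9), $\mathcal H$ drops by at least $F\beta'^2/5$. So the number of rounds is at most a fixed polylogarithm $T$.

Otherwise we have functions $g_1,\dots,g_\Lambda$. Set

$$\theta=2\min_i|2g_i-1|,\qquad C(v)=\big(\mathbf 1[g_i(v)>1/2]\big)_i,\qquad w_e=4\sum_i\big(|\nabla_eg_i|-\ell_e/a\big)_+.$$

Each $\theta\mathbf 1_C$ is the positive part of a minimum of functions $\pm2(2g_i-1)$. This gives (2). Also, $\sum c_ew_e\le4\Lambda F\le|\mu|/2000$.

Let $S$ consist of the nodes that are never gray, and have $g_i=1$ when red and $g_i=0$ when blue. Then $\theta=2$ on $S$, and $\mu(S)\ge0.96|\mu|-2\Lambda F\ge0.95|\mu|$. Nodes of $S$ with equal labels have $d\le1/10$.

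**Anchors.** Let $\bar P_v=\mathbb EP_v$, so that $\|\bar P_v-\bar P_{v'}\|_1\le d(v,v')$. For each label $C$ present in $S$, fix a node $v_C\in S$ with that label, and let $u_C$ be a median of $u$ under $\bar P_{v_C}$. Give the other labels anchor $0$.

By independence, $\bar P_v$ is the final distribution of a Markov chain from $v$. Its at most $T$ steps are the expectations of the updates (8), in reverse order, and each preserves $\mu$.

Call a step a *jump* if it changes $u$ by more than $(2\Lambda^4+1)a$. By Lemmas 5 and 2, when the chain starts from $\mu$, the trajectories with a jump have mass at most $2\Lambda T\,\mathcal E(u)/a$.

Put $h_0=T(2\Lambda^4+1)$. Suppose $v\in S$ has label $C$ and $|u(v)-u_C|>h_0a$. With probability at least $1/2-1/20$, the chain from $v$ ends at value $u_C$ or on its far side, and so makes a jump. Hence $\kappa_0=5\Lambda T$ suffices. ∎

### E. Proof of Lemma 7

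**Condition (2) is preserved.** Step 1 of a repair composes $\theta_j\mathbf 1_C$ with a 1-Lipschitz map. In step 3, the gradient of the minimum on an edge of $H$ is at most the larger of the two gradients, which the new $w^j_e$ covers. On any other edge, $\theta_j\mathbf 1_C$ vanishes at one end and can only decrease at the other.

**Progress.** Consider a repair while at most $\Lambda$ levels have been added. If it stops in step 1, it removes at least $P/2$ of pending mass. Otherwise $|\nu|>P/2\ge200\Lambda$, so $F\ge1$.

In step 3, at least $|\nu|/2$ of pending mass leaves the support of $\theta_j$. The new charges have mass at most $4F$, and the reactivated ones at most $F$. The total pending mass falls by at least $|\nu|/2-5F\Lambda=19|\nu|/40$. The active mass grows by at most $1/(19\Lambda)$ times this fall.

In step 4, the hypotheses of Lemma 5 hold, as checked below. Let $\sigma(v)\in[0,1]$ be the row sum of $\mathbb E\pi$ divided by $\mu^+(v)$. Its $\nu$-average is at least $0.45$, so $\sigma\ge1/4$ on at least a quarter of $\nu$. With high probability, all estimates of $\sigma$ are within $0.05$. Then at least $|\nu|/4$ is attached, and all of it has $\sigma\ge0.15$.

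Every repair thus lowers the total pending mass by at least $P/8$, which is at least a $1/(8\Lambda)$ fraction. An inner loop starts with pending mass at most $\Lambda|\mu|$, so it makes at most $16\Lambda^2$ repairs. It ends with active mass at most

$$(0.05+0.001+1/19)\,|\mu|<|\mu|/2.$$

The initial active mass is at most $2N^2$. By induction, there are at most $\Lambda$ added levels and at most $R$ repairs. The discarded mass is at most $400\Lambda^3+10^4\Lambda$, which proves (1).

**Parked charges.** A charge is parked at $k$ only when level $k$ is created. Its owner is then an earlier level. It is not pending at that time, so it is attached to every earlier level $j\ge1$ whose support contains it. Supports only shrink afterwards.

While the charge stays parked, step 3 does not change $\theta_k$ at its node. Step 1 lowers it from $2$ by at most $1$ in total. This proves (2).

**Attached charges are tied.** Suppose the measure $\tau$ attached to level $j$ is $(\kappa',h')$-tied before a repair that reaches step 4, where $h'\ge h_0$. Let $\theta$ denote $\theta_j$ before this repair.

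Let $\bar w_e$ be the sum of those increments of $w^j_e$ for which one of the two charges was discarded, or pending at $j$, when the repair began. Then

$$\sum_ec_e\bar w_e\le P+400\Lambda^3=O(\Lambda^3F).$$

At a node with $\theta(v)>0$, the charges of all other increments are attached to $j$. Hence

$$\sum_{e\ni v}c_e(w^j_e-\bar w_e)\le\tau(v).\tag{10}$$

Put $x$ and its leak on separate copies of the edges, and use the penalties

$$\rho_e=\frac{\ell_e}{2\Lambda^4a}\ \text{ on the copies carrying }x,\qquad\rho_e=4R\Big(\frac{4\ell_e}a+\bar w_e\Big)\ \text{ on the leak copies}.$$

The total penalty of the flow is at most $F/(2\Lambda^4)+O(\delta R\Lambda^3F)$. Take $\delta$ to be a sufficiently small constant times $\Lambda^{-10}$. Then Lemma 5 applies, and also $1400R\Lambda^2\delta\le1/R$. Its walks have length at most $2\Lambda^4a$.

Consider one such walk. Let $C$ be the label of its start, and put $\psi=\theta\mathbf 1_C$. At the start, $\psi>1/R$. If $\psi$ stays positive, the walk ends at a node with label $C$, and we leave it unchanged.

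Otherwise, take the first node with $\psi=0$ and the last earlier node with $\psi>1/R$. No edge of the segment between them lies in $H$, so the segment uses only leak copies. Condition (2) and the penalty bound give

$$\sum(4\ell_e/a+w_e^j)>\frac1R,\qquad\sum(4\ell_e/a+\bar w_e)\le\frac1{4R}$$

along the segment. So $\sum(w_e^j-\bar w_e)\ge1/(2R)$.

Stop the walk just before an edge $e$ of the segment, chosen with probability proportional to $w^j_e-\bar w_e$. The stopping node has $\psi>0$, and hence label $C$. A leak copy has load at most $\Lambda\delta c_e$. By (10), the stopped walks end in a measure at most $2R\Lambda\delta\,\tau$.

Now every walk ends at its starting label, and the measure of endpoints is at most $\mu^-+2R\Lambda\delta\,\tau$. Here $\mu^-$ is $(\kappa_0,h_0)$-tied by Lemma 6. Since $\sigma\ge0.15$, the newly attached measure is at most $700\Lambda$ times the measure of starting points.

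Let $h''=h'+2\Lambda^4+1$. Suppose a walk starts at a value more than $h''a$ from its anchor. Then either it ends more than $h'a$ from the anchor, or its ends differ by more than $(2\Lambda^4+1)a$. By Lemma 2, the enlarged attached measure is $(\kappa'',h'')$-tied, with

$$\kappa''=\kappa'+700\Lambda\big(2\Lambda+\kappa_0+2R\Lambda\delta\kappa'\big)\le(1+1/R)\kappa'+700\Lambda(2\Lambda+\kappa_0).$$

After at most $R$ repairs, both parameters are still fixed polylogarithms. This proves (3). Each repair takes $\tilde O(1)$ sweeps. ∎

### F. Proof of Lemma 8

For scale $1$, use only level $0$, with $w^0=0$ and no charges. Condition (2) holds because $\ell_e\ge1$.

**Cells.** Fix the hierarchy of a scale $s\le a$. For $t\in(0,1)$, the *list* of a node $v$ consists of the pairs $(k,C_k(v))$ with $\theta_k(v)>t$, in increasing order of $k$. A *cell* $\sigma$ is a nonempty suffix of a list. Write $v\in\sigma(t)$ if $\sigma$ is a suffix of the list of $v$ at threshold $t$.

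Let $j(\sigma)$ be the first level in $\sigma$. By (2), the thresholds at which $\sigma(t)$ contains exactly one end of $e$ have measure at most

$$\sum_{k\ge j(\sigma)}(4\ell_e/s+w_e^k).\tag{11}$$

For scale $2a$, use a single cell containing all nodes, with no charges.

**The frame.** For cells $\sigma$ of scale $s$ and $\sigma'$ of scale $2s$, let $\chi_{\sigma\sigma'}(v)$ be the measure of $\{t:v\in\sigma(t)\cap\sigma'(t)\}$. Put

$$\varphi_{\sigma\sigma'}=\frac{s}{7\Lambda a}\,\chi_{\sigma\sigma'}.$$

As $t$ varies, the two lists of a node change $O(\Lambda)$ times. Each node therefore lies in $O(\Lambda^3)$ supports per scale. It computes its values locally, and cell names have $\tilde O(1)$ bits.

At the end we split each function into the connected components of its support, using Lemma 1. This preserves overlap, coefficients and total energy, so we may ignore it below.

By (11), we have

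$$\mathcal E_a(\varphi_{\sigma\sigma'})\le\frac{s}{7\Lambda a}\,m_{\sigma\sigma'}.\tag{12}$$

Here $m_{\sigma\sigma'}$ is the mass of the charges on the support that are owned by levels at least $j(\sigma)$ at scale $s$, or at least $j(\sigma')$ at scale $2s$.

**Marked cells.** Let $\|f\|_\infty\le1$ and $u=af$. The *value* $u_\sigma$ of a cell is the anchor of its first entry. Mark a cell of scale $s$ if it has one entry, or if the anchors of its first two entries differ by more than $2hs$. Mark the cell of scale $2a$ and give it value $0$.

Call a charge at $v$ *bad* if it is discarded, or if it is attached to a level whose anchor at $v$ differs from $u(v)$ by more than $hs$. By Lemma 7, the bad charges of scale $s$ have mass at most

$$\kappa\big(1+\Lambda\,\mathcal E(u)/s\big).\tag{13}$$

We claim that if $\sigma$ is marked and $v\in\sigma(t)$, then every charge at $v$ owned by a level $i\ge j(\sigma)$ is bad. If such a charge is not discarded, it is parked at some $k>i$ with $\theta_k(v)\ge1>t$. So $\sigma$ has a second entry, at a level at most $k$. One of its first two anchors differs from $u(v)$ by more than $hs$. That anchor is not from level $0$, and by Lemma 7 the charge is attached to its level. This proves the claim.

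**The expansion.** Let $u^s(v,t)$ be the value of the longest marked suffix of the list of $v$. The full list has value $u(v)$. Deleting the first entry of an unmarked cell changes the value by at most $2hs$. Thus $|u^s-u|\le2\Lambda hs$, and

$$u^1=u,\qquad u^{2a}=0,\qquad|u^s-u^{2s}|\le6\Lambda hs.$$

For marked cells, let $U(\sigma,\sigma')$ be $u_\sigma-u_{\sigma'}$ truncated to $[-6\Lambda hs,6\Lambda hs]$. Let $\sigma_+$ be the longest marked proper suffix of $\sigma$, or the empty list if there is none. Set $U=0$ when either argument is empty, and define

$$\Delta_{\sigma\sigma'}=U(\sigma,\sigma')-U(\sigma_+,\sigma')-U(\sigma,\sigma'_+)+U(\sigma_+,\sigma'_+).$$

For fixed $(v,t)$, the marked cells containing $v$ form a chain at each scale. The sum of $\Delta_{\sigma\sigma'}$ over the two chains telescopes to $u^s(v,t)-u^{2s}(v,t)$. Integrating over $t$ and summing over $s$ gives

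$$f=\sum_s\ \sum_{\sigma,\sigma'\text{ marked}}\frac{7\Lambda\,\Delta_{\sigma\sigma'}}{s}\;\varphi_{\sigma\sigma'}.$$

These coefficients are $O(\Lambda^2h)$. For marked pairs, (12) counts only bad charges, and each is counted $O(\Lambda^3)$ times per scale. By (13), one scale contributes at most

$$O(\Lambda^4h\kappa)\,\frac sa\Big(1+\frac{\Lambda\,\mathcal E(u)}s\Big)=O(\Lambda^5h\kappa)\,\big(1+\mathcal E_a(f)\big)$$

to the sum in Definition 1. There are at most $\Lambda$ scales, so $\alpha_*=O(\Lambda^6h\kappa)$ suffices. ∎

### G. Finite Precision

We assume that numerical inputs have $\tilde O(1)$ bits. Transmitted reals are rounded to $\tilde O(1)$ bits, with absolute error $N^{-C}$ for a sufficiently large constant $C$. This matters in three places.

In Lemma 3, rounded operator values and finite bisection add an inverse polynomial error to each mirror-prox inequality and constraint. The inverse polynomial margins absorb it, and the constants in the later lemmas leave room for it. The certificate also has a margin, so $f$ can be rounded before $g$ is formed. The functions $g$, $\theta$, $w$ and the charges are then defined exactly from the rounded values. The final tree correction uses the exact residual of the rounded flow.

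Algorithm 1 uses integer arithmetic. Products with $\pi$ enter only the sketches and the row-sum estimates. They consist of polylogarithmically many averaging steps on polynomially bounded numbers, the Cauchy variables being so bounded with high probability. Both uses tolerate inverse polylogarithmic error.

In Theorem 3, the slopes and directions have polylogarithmic bit length, and $\nabla q$ has a polynomial Lipschitz constant. Rounding $x$ and $d$ to sufficiently many bits, still polylogarithmically many, changes each estimate by at most $B_1/4$.
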